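\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Rmax}{R_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mp}{\hat{\mathcal{M}}_p}
\newcommand{\U}{\mathcal{U}}
\newcommand{\TV}{D_{TV}}
\newcommand{\halt}{\mathrm{HALT}}
\newcommand{\fname}{\texttt{MOReL}}

\title{Policy Value with Pessimism:\\ A Short Proof by the Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In model-based offline reinforcement learning (RL), a learned model can be trusted on only part of the state-action space. The \fname{} framework of Kidambi, Rajeswaran, Netrapalli and Joachims therefore plans in a \emph{pessimistic MDP} (P-MDP), where leaving the trusted part leads to a penalized absorbing state. Their main theorem bounds, from both sides, the gap between the values of a policy in the P-MDP and in the environment. We prove this theorem, with the same constants and in the same generality, by writing down one-step equations and taking a supremum. The proof needs no intermediate MDP, no coupling and no splitting of trajectories, and it does not invoke a simulation lemma. A small variation of the argument gives the optimal constants.
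\end{abstract}

\section{Introduction}\label{sec:intro}

Offline RL seeks a good policy from logged data alone. A model fitted to such data may be badly wrong where the data are scarce, and a planner is liable to exploit its errors. Kidambi et al.~\cite{morel} prevent this by marking a set $\U$ of state-action pairs as unknown and redirecting them to an absorbing state of lowest reward. Their main result \cite[Theorem~1]{morel} says that, up to model error on the known pairs and error in the initial distribution, the resulting P-MDP never overvalues a policy. Up to the same errors, it undervalues a policy by at most a multiple of $\E[\gamma^T]$, where $T$ is the time at which the policy first meets $\U$ in the true environment.

The P-MDP differs from the environment in two ways: its transitions are perturbed outside $\U$, and they are cut off on $\U$. The original proof builds a third MDP to separate these effects, and gives an argument for each. We show that the separation is unnecessary. As a function of the starting pair, $\E[\gamma^T]$ equals $1$ on $\U$ and solves the Bellman equation with zero reward outside $\U$. Subtracting a multiple of it from the value gap thus pays for the cutoff, while leaving the recursion for the gap unchanged.

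\medskip\noindent{\bf Our Contributions:}
\begin{itemize}
\item We give a short, self-contained proof of the main theorem of \cite{morel} (Theorem~\ref{thm:main} below). One estimate yields both of its inequalities, on arbitrary state and action spaces.
\item As a supplement, we refine that estimate to find the exact worst-case gaps (Proposition~\ref{prop:sharp}). The proof of Theorem~\ref{thm:main} does not use this refinement.
\end{itemize}

\section{Related Work}\label{sec:related}

Two lines of work bear on the theorem. The first concerns the {\bf simulation lemma} of Kearns and Singh~\cite{ks}, which compares MDPs whose transitions are close everywhere. Its standard short proof subtracts the two Bellman equations and takes a supremum; see Jiang's notes~\cite{jiang}, whose proof is reproduced in \cite[Appendix~A]{lp}. We borrow that step. Unrolling the same recursion gives the telescoping lemma of \cite{luo,mopo}. Lobel and Parr~\cite{lp} found the optimal constant in the simulation lemma by following the overlap of two state distributions over time.

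The second concerns {\bf absorbing MDPs}, which agree exactly with the environment until a given set is entered. Bounding the change in value by the probability of entry goes back to the analyses of $E^3$~\cite{ks} and R-MAX~\cite{rmax}. Wagener et al.~\cite[Lemma~1]{sailr} use a bound of this kind in safe RL.

The proof in \cite{morel} applies the two in sequence. It introduces a pessimistic MDP with the true transitions, couples it with the P-MDP, and sums over time the probability that the coupling has failed. It then couples the new MDP with the environment and compares returns before and after the hitting time, in each direction. The shortest earlier route we know of replaces the first coupling by the supremum argument of \cite{jiang}. That route still needs the intermediate MDP and the whole second stage. Our proof removes both, at the price of one more first-step equation. Among later analyses of truncated models, Zhang et al.~\cite{tatu} obtain bounds with a constant in place of the hitting-time term, and Fang et al.~\cite{fang} telescope Bellman errors along trajectories and split these at the hitting time.

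Our remaining tools, the first-step equation for $\E[\gamma^T]$ and the subtraction of a barrier function in a {\bf maximum principle}, are classical in potential theory; see \cite{norris} for the Markov chain setting. What we add is the observation that they let the supremum argument prove the whole theorem.

\section{Problem Formulation}\label{sec:formulation}

We keep the notation of \cite{morel}. The environment is a {\bf Markov decision process (MDP)} $\M=\{S,A,r,P,\rho_0,\gamma\}$ with rewards $r:S\times A\to[-\Rmax,\Rmax]$, transition kernel $P$, initial distribution $\rho_0$ and discount $\gamma\in[0,1)$. Here $S$ and $A$ are measurable spaces, and all sets, functions and kernels are measurable. A {\bf policy} $\pi$ draws $a_t\sim\pi(\cdot|s_t)$, and its value is
\[
J_{\rho_0}(\pi,\M)=\E\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\Big],\qquad s_0\sim\rho_0 .
\]
A {\bf learned model} consists of a transition kernel $\hat P$ and an initial distribution $\hat\rho_0$ on $S$. Its errors are measured in total variation, $\TV(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$.

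\section{Algorithmic Framework}\label{sec:framework}

\fname{} fits a model, flags the pairs at which it cannot certify the model's accuracy, builds the P-MDP, and plans in it. We recall from \cite{morel} what the analysis requires.

\begin{definition}[Unknown pairs]\label{def:unknown}
The set of unknown pairs at accuracy $\alpha\ge0$ may be any $\U\subseteq S\times A$ such that $\TV\big(\hat P(\cdot|s,a),P(\cdot|s,a)\big)\le\alpha$ for all $(s,a)\notin\U$.
\end{definition}

\begin{definition}[P-MDP]\label{def:pmdp}
The $(\alpha,\kappa)$-pessimistic MDP $\Mp$ has states $S\cup\{\halt\}$, actions $A$, initial distribution $\hat\rho_0$ and discount $\gamma$. A pair $(s,a)\in S\times A$ earns $r(s,a)$. The next state is $\halt$ if $(s,a)\in\U$, and is drawn from $\hat P(\cdot|s,a)$ otherwise. Under every action, $\halt$ earns $-\kappa$ and leads back to itself.
\end{definition}

\subsection{Theoretical Results}\label{ssec:theory}

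The cost of pessimism is expressed through a hitting time.

\begin{definition}[Hitting time]
Run $\pi$ in the environment $\M$ and let $T^\pi_\U=\inf\{t\ge0:(s_t,a_t)\in\U\}$. We use the conventions $\inf\emptyset=\infty$, $\gamma^\infty=0$ and $\gamma^0=1$.
\end{definition}

We can now state the theorem. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Kidambi et al.~\cite{morel}]\label{thm:main}
Let $\Mp$ be the $(\alpha,\Rmax)$-pessimistic MDP. For every policy $\pi$,
\begin{align*}
J_{\hat\rho_0}(\pi,\Mp)&\ge J_{\rho_0}(\pi,\M)-\frac{2\Rmax}{1-\gamma}\,\TV(\rho_0,\hat\rho_0)-\frac{2\gamma\Rmax}{(1-\gamma)^2}\,\alpha-\frac{2\Rmax}{1-\gamma}\,\E\big[\gamma^{T^\pi_\U}\big],\\
J_{\hat\rho_0}(\pi,\Mp)&\le J_{\rho_0}(\pi,\M)+\frac{2\Rmax}{1-\gamma}\,\TV(\rho_0,\hat\rho_0)+\frac{2\gamma\Rmax}{(1-\gamma)^2}\,\alpha .
\end{align*}
\end{theorem}

The guarantee for the planner's output follows as it does in \cite[Corollary~2]{morel}.

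\begin{corollary}\label{cor:subopt}
If $\pi_{\mathrm{out}}$ is within $\epsilon_\pi$ of optimal in $\Mp$, and $\pi^*$ is optimal in $\M$, then
\[
J_{\rho_0}(\pi^*,\M)-J_{\rho_0}(\pi_{\mathrm{out}},\M)\le\epsilon_\pi+\frac{4\Rmax}{1-\gamma}\,\TV(\rho_0,\hat\rho_0)+\frac{4\gamma\Rmax}{(1-\gamma)^2}\,\alpha+\frac{2\Rmax}{1-\gamma}\,\E\big[\gamma^{T^{\pi^*}_\U}\big].
\]
\end{corollary}

The same method determines how far the constants in Theorem~\ref{thm:main} can be improved.

\begin{proposition}[Optimal constants]\label{prop:sharp}
In the setting of Theorem~\ref{thm:main}, with $\alpha\le1$, put
\[
L=\frac{2\Rmax}{1-\gamma},\quad \delta=\TV(\rho_0,\hat\rho_0),\quad H=\E\big[\gamma^{T^\pi_\U}\big],\quad \beta=\frac{\gamma\alpha}{1-\gamma+\gamma\alpha},\quad \eta=\beta+(1-\beta)\delta .
\]
Then
\[
-L\eta\ \le\ J_{\rho_0}(\pi,\M)-J_{\hat\rho_0}(\pi,\Mp)\ \le\ L\eta+L(\gamma-\beta)H .
\]
For all $\gamma$, $\alpha$ and $\delta$, some instance attains the left bound. For each $H\in[0,1-\delta]$, some instance attains the right bound.
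\end{proposition}

This strengthens Theorem~\ref{thm:main}, since $\eta\le\delta+\gamma\alpha/(1-\gamma)$ and $\gamma-\beta\le1$. The case $\U=\emptyset$, $\delta=0$ is the bound of Lobel and Parr~\cite{lp} for exactly known rewards.

\section{Conclusions}

The value guarantee for the P-MDP takes little more work than its special case $\U=\emptyset$, which is the simulation lemma. Once a multiple of $\E[\gamma^T]$ is subtracted from the value gap, the unknown pairs enter only as a boundary condition of the right sign. The finite-sample analysis and the minimax lower bound in \cite{morel} are separate statements, which we have not revisited.

\appendix
\section{Theoretical Results: Proofs For Section~\ref{ssec:theory}}\label{app:proofs}

Fix $\pi$ and let $L=2\Rmax/(1-\gamma)$. For $x=(s,a)$, write $P_x=P(\cdot|s,a)$ and $\hat P_x=\hat P(\cdot|s,a)$. For a distribution $\mu$ on $S$ and a bounded function $f$ on $S\times A$, write $\mu f$ for the mean of $f(s,a)$ when $s\sim\mu$ and $a\sim\pi(\cdot|s)$. If $f$ takes values in an interval $I$ of length $\ell$, then
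\begin{equation}\label{eq:tv}
|(\mu-\nu)f|\le\ell\,\TV(\mu,\nu),
\end{equation}
because $(\mu-\nu)f=\int_I(\mu-\nu)\big(\{s:\E_{a\sim\pi(\cdot|s)}f(s,a)>t\}\big)\,dt$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a starting pair $x\in S\times A$, let $Q(x)$ and $\hat Q(x)$ be the expected discounted returns of $\pi$ in $\M$ and $\Mp$. Both lie in $[-L/2,L/2]$, and the return from $\halt$ is $-L/2$. Put
\[
\Delta=Q-\hat Q,\qquad h(x)=\E\big[\gamma^{T^\pi_\U}\,\big|\,(s_0,a_0)=x\big].
\]
Condition on the first transition. The reward $r(x)$ cancels in $\Delta$, so
\begin{align}
x\in\U:&\qquad \Delta(x)=\gamma(P_xQ+L/2)\in[0,L], & h(x)&=1,\label{eq:unknown}\\
x\notin\U:&\qquad \Delta(x)=\gamma P_x\Delta+\gamma(P_x-\hat P_x)\hat Q, & h(x)&=\gamma P_xh.\label{eq:known}
\end{align}
Let $f$ be either $\Delta-Lh$ or $-\Delta$, and let $m=\sup f$, which is finite. On $\U$ we have $f\le0$ by \eqref{eq:unknown}. Outside $\U$, \eqref{eq:known} and \eqref{eq:tv} give
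\[
f(x)=\gamma P_xf\pm\gamma(P_x-\hat P_x)\hat Q\le\gamma m+\gamma L\alpha .
\]
Hence $m\le\max\{0,\gamma m+\gamma L\alpha\}$, which forces $m\le\epsilon:=\gamma L\alpha/(1-\gamma)$. The two choices of $f$ together say that
\[
-\epsilon\le\Delta\le\epsilon+Lh .
\]
Finally,
\[
J_{\rho_0}(\pi,\M)-J_{\hat\rho_0}(\pi,\Mp)=\rho_0Q-\hat\rho_0\hat Q=\rho_0\Delta+(\rho_0-\hat\rho_0)\hat Q .
\]
The first term on the right lies between $-\epsilon$ and $\epsilon+L\,\E[\gamma^{T^\pi_\U}]$. By \eqref{eq:tv}, the second has absolute value at most $L\,\TV(\rho_0,\hat\rho_0)$. This proves both inequalities.
\end{proof}

\noindent{\bf Remark.} The prose of \cite{morel} also describes a variant in which the unknown pair itself earns $-\kappa$. Then $\Delta=Q+L/2\in[0,L]$ on $\U$, and the proof is otherwise unchanged. History-dependent policies are covered by taking histories as states.

\begin{proof}[Proof of Corollary~\ref{cor:subopt}]
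We have $J_{\hat\rho_0}(\pi^*,\Mp)\le J_{\hat\rho_0}(\pi_{\mathrm{out}},\Mp)+\epsilon_\pi$. Apply the first inequality of Theorem~\ref{thm:main} on the left and the second on the right.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We first refine \eqref{eq:tv}. Suppose bounded functions $u\le L/2$ and $v\ge-L/2$ satisfy $u-v\le m$ for a constant $m\le L$. The function $w=\max\{u-m,-L/2\}$ satisfies $u-m\le w\le v$ and takes values in $[-L/2,L/2-m]$. Therefore
\begin{equation}\label{eq:tv2}
\mu u-\nu v\le m+(\mu-\nu)w\le m+(L-m)\,\TV(\mu,\nu).
\end{equation}

Keep $Q$, $\hat Q$, $\Delta$ and $h$ as above, and put $G=Q-L(\gamma-\beta)h$. Since $\alpha\le1$, we have $\beta\le\gamma$ and so $G\le L/2$. Let $(u,v)$ be either $(\hat Q,Q)$ or $(G,\hat Q)$, and let $m=\sup(u-v)\le L$. On $\U$, the formula in \eqref{eq:unknown} gives $0\le\Delta\le\gamma L$, so $u-v\le\beta L$. Outside $\U$, the equation for $h$ gives $G(x)=r(x)+\gamma P_xG$. So for either pair, $u(x)-v(x)=\gamma(\mu u-\nu v)$, where $\mu,\nu$ are $P_x,\hat P_x$ in some order. By \eqref{eq:tv2},
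\[
m\le\max\{\beta L,\ \gamma m+\gamma\alpha(L-m)\},
\]
which forces $m\le\beta L$. Now apply \eqref{eq:tv2} to the initial distributions, with $\beta L$ in place of $m$. This gives $\hat\rho_0\hat Q-\rho_0Q\le L\eta$ and $\rho_0G-\hat\rho_0\hat Q\le L\eta$, which are the two bounds.

For equality, take one action and three states $1,2,3$ with rewards $\Rmax,-\Rmax,\Rmax$. Every state is absorbing in $\M$, and only state $3$ is unknown. As in the two-state example of \cite{lp}, the model is exact except that it moves from $1$ to $2$ with probability $\alpha$, staying at $1$ otherwise. Let
\[
\rho_0=(1-H,\,0,\,H),\qquad\hat\rho_0=(1-H-\delta,\,\delta,\,H).
\]
Then $\TV(\rho_0,\hat\rho_0)=\delta$, $\E[\gamma^{T^\pi_\U}]=H$ and $J_{\rho_0}(\pi,\M)=L/2$. The shortfall $d=L/2-\hat Q$ satisfies $d(2)=L$, $d(3)=\gamma L$ and $d(1)=\gamma\alpha L+\gamma(1-\alpha)d(1)$, so $d(1)=\beta L$. The value gap is
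\[
\hat\rho_0d=L\big[(1-H-\delta)\beta+\delta+\gamma H\big]=L\eta+L(\gamma-\beta)H .
\]
When $H=0$, the state $\halt$ is never reached, so negating the three rewards turns the gap into $-L\eta$.
\end{proof}

\end{document}
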